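# ON THE ALMOST SURE VALIDITY OF THE BOOTSTRAPPED SPACINGS PROCESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines when the spacings bootstrap of Jammalamadaka and Qin works for almost every sample. The spacings are generated by one exponential sequence. The index set is a countable Donsker class whose envelope is square integrable and has a fourth moment near $0$ and $\infty$. For resamples of size $n$, three conditions are together necessary and sufficient: a full fourth moment, an iterated logarithm bound on the modulus of continuity under dilations, and a truncated entropy condition. The second can fail under the hypotheses of Jammalamadaka and Qin. For nondecreasing resample sizes $m\le n$ tending to infinity, the bootstrap works almost surely on all uniformly bounded classes of this kind if and only if $m=O(n/\log n)$.

## 1. INTRODUCTION AND PRELIMINARIES

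Let $Z_1,Z_2,\dots$ be i.i.d. with the exponential law $P$ of density $p(z)=e^{-z}$. Let $S_n$, $\bar Z_n$ and $P_n$ be the sum, mean and empirical measure of the first $n$ terms. The variables $Y_{i,n}=Z_i/\bar Z_n$, $i\le n$, are distributed as the normalized spacings of $n-1$ uniform observations (Pyke, 1965). With $f_s(z)=f(e^{-s}z)$ and $s_n=\log\bar Z_n$, the empirical spacings process is $\sqrt n(P_nf_{s_n}-Pf)$. Its Gaussian limit $G$ is centered and has covariance $\mathrm{cov}_P(f^\circ,g^\circ)$, where

$$f^\circ(z)=f(z)-\kappa(f)z,\qquad \kappa(f)=\mathrm{cov}(f(Z_1),Z_1).$$

Jammalamadaka and Qin (1995) proposed to draw $m$ values from the $Y_{i,n}$ with replacement and to divide them by their own mean. Let $M=(M_1,\dots,M_n)$ be the multinomial counts, let $P_n^*=m^{-1}\sum M_i\delta_{Z_i}$, and let $s_n^*$ be the logarithm of the mean of $P_n^*$. The factor $\bar Z_n$ cancels in the resample, so the bootstrapped process is

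$$\hat\nu_n^*(f)=\sqrt m\,\big(P_n^*f_{s_n^*}-P_nf_{s_n}\big).\tag{1.1}$$

Throughout, $m=m_n\to\infty$ and $m\le n$. We write $\mathbb P^*$ and $\mathbb E^*$ for probability and expectation given the $Z_i$. The bootstrap is *a.s. valid* on a class $\mathcal F$ if, for almost every sequence $(Z_i)$, $\hat\nu_n^*$ converges in law to $G$ in $\ell^\infty(\mathcal F)$ under $\mathbb P^*$. As in the proofs of Jammalamadaka and Qin, almost sure statements refer to the array $Z_i/\bar Z_n$. The spacings of a growing uniform sample have a different joint law in $n$ and are not treated here.

**Standing assumption.** $\mathcal F$ is a countable $P$-Donsker class of Borel functions. Its envelope $H=\sup_{\mathcal F}|f|$ satisfies $PH^2<\infty$, and $H^4$ is $P$-integrable outside some compact subinterval of $(0,\infty)$.

Let $\|\cdot\|_2$ be the norm of $L^2(P)$. Let $q_f(\delta,\varepsilon)$ be the proportion of $s\in[0,\delta]$ for which $\|f_s-f\|_2\le\varepsilon$, and put

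$$\omega(\delta)=\sup_{f\in\mathcal F,\ 0\le s\le\delta}\|f_s-f\|_2,\qquad J_f(\delta)=\int_0^\infty\Big[\log\frac1{q_f(\delta,\varepsilon)\vee\delta}\Big]^{1/2}d\varepsilon .$$

Our main result is that, under the standing assumption and for $m=n$, the bootstrap is a.s. valid if and only if

- **(A)** $PH^4<\infty$,
- **(B)** $\omega(\delta)^2\log\log(1/\delta)\to0$ as $\delta\to0$,
- **(C)** $J(\delta):=\sup_{f\in\mathcal F}J_f(\delta)\to0$ as $\delta\to0$.

For Efron's bootstrap, the standing assumption already gives almost sure validity (Giné and Zinn, 1990). The central limit theorem for a sum-function of spacings needs no smoothness either; see, for instance, (Mirakhmedov, 2024). Thus (A)–(C) are exactly what the rescaling costs in the almost sure bootstrap.

The closest earlier result is Theorem 3 of (Jammalamadaka and Qin, 1995). For continuous functions whose dilates satisfy entropy and envelope conditions, it expands (1.1) along almost every sample, and the authors infer that the bootstrap has the right limit. For the related residual bootstrap, Neumeyer and Van Keilegom (2017) prove validity in probability for indicators of half-lines. We know of no earlier necessary conditions for the almost sure problem.

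The doubling of the moment in (A) is of the kind found by Hsu and Robbins (1947) and Erdős (1949). The integral $J_f$ is a truncated form of the Dudley–Fernique integral for stationary Gaussian processes; see (Marcus and Pisier, 1981). The sample splitting used below goes back to Le Cam (1958).

Section 2 proves sufficiency and Section 3 proves necessity. Section 4 shows that no two of the conditions imply the third, and that the hypotheses of Jammalamadaka and Qin do not imply almost sure validity. It also shows that, among nondecreasing sequences $m\le n$, exactly those with $m=O(n/\log n)$ work for all uniformly bounded classes.

We first record some facts about dilations. Let $u_f=f\sqrt p$, and let $(T_su)(z)=e^{-s/2}u(e^{-s}z)$. This is a strongly continuous unitary group on $L^2(0,\infty)$, whose norm we denote by $\|\cdot\|$. For $|s|\le1/10$, uniformly in $f\in\mathcal F$,

$$\|f_s\sqrt p-T_su_f\|\le C|s|,\qquad Pf_s=Pf-(e^s-1)\kappa(f)+O(s^2),\qquad P(zf_s)=P(zf)+O(|s|).\tag{1.2}$$

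To see this, substitute $y=e^{-s}z$, differentiate the density in $s$, and use $\int H^2(1+y)^2e^{-0.9y}dy<\infty$. Under (A), Hölder's inequality also gives $PH_s^3\le C$.

Put $\rho_f(s)=\|T_su_f-u_f\|$, so that $\rho_f(s-t)$ is a pseudometric. By (1.2), replacing $\|f_s-f\|_2$ by $\rho_f(s)$ changes $\omega$ and $J_f$ by $O(\delta\sqrt{\log(1/\delta)})$. We make this replacement in Sections 2 and 3. Since $\mathcal F$ is totally bounded in $L^2(P)$, we always have $\omega(\delta)\to0$.

For nonnegative integer weights $w=(w_1,\dots,w_n)$ with sum $|w|$, and $I\subset\{1,\dots,n\}$, write $Z_I=(Z_i)_{i\in I}$ and

$$\nu_{w,I}(h)=|w|^{-1/2}\sum_{i\in I}w_i\big(h(Z_i)-Ph\big),\qquad s_w=\log\Big(|w|^{-1}\sum_{i\le n}w_iZ_i\Big).$$

Let $\mathbf 1=(1,\dots,1)$, $D_I(s)=\nu_{\mathbf 1,I}(f_s-f)$ and $D_I^*(s)=\nu_{M,I}(f_s-f)$. We omit $I$ when it is the whole index set. By (1.2), when $|s_n|,|s_n^*|\le1/10$,

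$$\Delta_n(f):=\hat\nu_n^*(f)-\sqrt m(P_n^*-P_n)f^\circ=D^*(s_n^*)-\sqrt{m/n}\,D(s_n)+O\big(\sqrt m\,(s_n^{*2}+s_n^2)\big).\tag{1.3}$$

## 2. SUFFICIENCY OF THE THREE CONDITIONS

The first lemma collects known results. Here $W$ is an isonormal Gaussian process, $W_Q$ is the one on $L^2(Q)$, and $B(x,\varepsilon)$ is a closed ball.

LEMMA 1.

(i) (Giné and Zinn, 1990; van der Vaart and Wellner, 1996, Theorem 3.6.3.) *Almost surely, $f\mapsto\sqrt m(P_n^*-P_n)f^\circ$ converges in law to $G$ in $\ell^\infty(\mathcal F)$ under $\mathbb P^*$.*

(ii) (Fernique, 1975; Talagrand, 1987.) *For a countable subset $U$ of a Hilbert space and a probability measure $\mu$ on the space, let*

$$\mathcal I_\mu(\eta)=\sup_{x\in U}\int_0^\eta\big[\log 1/\mu(B(x,\varepsilon))\big]^{1/2}d\varepsilon .$$

*If $U$ is finite, then $\mathbb E\max_UW\le C\mathcal I_\mu(\mathrm{diam}\,U)$ for every $\mu$, and $\mathcal I_\mu(\infty)\le C\,\mathbb E\max_UW$ for some $\mu$ on $U$. If $W$ has bounded uniformly continuous paths on $U$, some $\mu$ on $U$ has $\mathcal I_\mu(\eta)\to0$ as $\eta\to0$.*

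(iii) (Talagrand, 2005, Theorems 1.2.7 and 2.1.1, with Bernstein's inequality.) *Let $\mathcal T\ni0$ be a finite class bounded by $b$, and let $Q_n$ be the empirical measure of $n$ draws from $Q$. Then*

$$\mathbb E\|\sqrt n(Q_n-Q)\|_{\mathcal T}\le C\big(\mathbb E\|W_Q\|_{\mathcal T}+bn^{-1/2}\log|\mathcal T|\big).$$

(iv) (Talagrand's inequality; Klein and Rio, 2005.) *Let $X=\sup_h|\sum_iX_i(h)|$ over a countable set, where the $X_i$ are independent, centered and bounded by $\beta$, and $\sum_i\mathrm{var}X_i(h)\le\sigma^2$. Then $\mathbb P(X>2\mathbb EX+x)\le C\exp(-cx^2/(\sigma^2+\beta x))$ for $x>0$.*

Call $w$ *regular* if $\sum_{w_i\ge1}2^{w_i}\le8|w|$ and each half of $\{1,\dots,n\}$ contains at least $|w|/20$ indices with $w_i=1$. The vector $\mathbf 1$ is regular, and by Chebyshev's inequality $M$ is regular with probability tending to one. Indeed, the sum has mean at most $(e^2-1)m$ and, by negative association, variance $O(m)$. Each count has mean at least $(1-o(1))m/(2e)$ and, by the Efron–Stein inequality, variance $O(m)$.

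LEMMA 2. *Let $w$ be regular and let $I$ be one of the two halves.*

(a) *For $r\le1$ and a jointly measurable family of sets $A_s$,*

$$\mathbb P(Z_I\in A_{s_w},\ |s_w|\le r)\le Cr|w|^{1/2}\sup_{|s|\le r}\mathbb P(Z_I\in A_s).$$

(b) *Let $\mathcal F(\eta)=\{f-g:f,g\in\mathcal F,\ \|f-g\|_2\le\eta\}$. As $|w|\to\infty$ and $\eta\to0$,*

$$\mathbb E\sup_{h\in\mathcal F(\eta)}\big|\nu_{w,I}\big((h1_\Gamma)_s\big)\big|\to0,$$

*uniformly in $w$, in $|s|\le2|w|^{-1/3}$ and in Borel sets $\Gamma\subset(0,5\log|w|]$.*

*Proof.* (a) The indices of weight one outside $I$ contribute to $\sum w_iZ_i$ a gamma variable with density at most $C|w|^{-1/2}$. Hence, given $Z_I$, the density of $s_w$ on $[-1,1]$ is at most $C|w|^{1/2}$.

(b) On $\Gamma$, the law of $e^{-s}Z_1$ is at most $2P$. Let $\epsilon_i$ be random signs, and split $\sum_{i\le j}\epsilon_i(h1_\Gamma)_s(Z_i)$ into two sums by tossing a fair coin for each term. Each sum is distributed as $\sum_{i\le j}\epsilon_i\zeta_ih(Z_i)$, with $\zeta_i\in\{0,1\}$ independent of the signs. By the contraction principle its expected supremum is at most

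$$e_j=\mathbb E\Big\|\sum_{i\le j}\epsilon_ih(Z_i)\Big\|_{\mathcal F(\eta)}.$$

At most $8|w|2^{-a}$ indices have weight $a$. Symmetrizing and grouping the indices by weight, we bound the expectation in (b) by

$$C\sum_{a\ge1}a\min\big(2^{-a/2},\,|w|^{-1/2}e_{|w|}\big).$$

Here we used that $e_j$ increases and $e_j\le C\sqrt j$. The Donsker property gives this last bound and also $|w|^{-1/2}e_{|w|}\to0$. ∎

THEOREM 1. *Let $m=n$. Under the standing assumption, (A), (B) and (C) imply that the bootstrap is a.s. valid.*

*Proof.* Let $N=2^k\le n<2N$, $\delta=N^{-1/3}$ and $b=N^{2/5}$. Almost surely $|s_n|\le\delta$ eventually, and $\mathbb P^*(|s_n^*|>\delta)\to0$ by Chebyshev's inequality. By (1.3) and Lemma 1(i), it suffices to show that $\|\nu_w(f_{s_w}-f)\|_{\mathcal F}\to0$. This is needed almost surely for $w=\mathbf 1$, and almost surely in $\mathbb P^*$-probability for $w=M$.

Call events *negligible* if their intersections with $\{|s_w|\le\delta\}$ have probabilities bounded, uniformly in regular $w$, by a sequence summable in $n$. They can be ignored in both cases. Fix $x>0$.

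*Step 1: large values.* Let $\Gamma=\{z\le5\log N:H(z)\le b\}$ and $\bar f=f1_\Gamma$. Since $PH_s^3\le C$, for $|s|\le\delta$ we have

$$\sqrt n\,P(H1_{\Gamma^c})_s\to0,\qquad\|\bar f_s\sqrt p-T_su_f\|\le CN^{-1/5}.\tag{2.1}$$

Almost surely, for large $n$, all $i\le n$ satisfy $Z_i\le4\log N$ and $Z_i\in\Gamma$. Then $y_i=e^{-s_w}Z_i\le5\log N$ when $|s_w|\le\delta$.

For fixed $s$, the probability that four of the points $e^{-s}Z_i$ in one half fall outside $\Gamma$ is $O((Nb^{-4})^4)=O(N^{-12/5})$. By Lemma 2(a), apart from negligible events, at most six of the $y_i$ lie outside $\Gamma$.

With the other variables fixed, $y_i$ increases with $Z_i$, and $dy_i/dZ_i=e^{-s_w}(1-w_iy_i/n)$. Regularity gives $w_i\le\log_2(8n)$. So on the event $\{|s_w|\le\delta,\ y_i\le5\log N\}$ the density of $y_i$ is at most $2p$. The probability that this event and $w_iH(y_i)>x\sqrt n$ occur for some $i$ is therefore at most

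$$16n\sum_{a\ge1}2^{-a}P(aH>x\sqrt n).$$

This is summable in $n$ by (A). Hence replacing $f$ by $\bar f$ changes $\nu_w(f_{s_w}-f)$ by at most $6x+o(1)$.

*Step 2: nets.* Since $\mathcal F$ is Donsker and $\sup|Pf|<\infty$, Lemma 1(ii) gives a measure $\mu_0$ on $\mathcal F\subset L^2(P)$ with $\mathcal I_{\mu_0}(\eta)\to0$. By this and (C), we can choose $\varepsilon_N$ with $N^{-1/5}\le\varepsilon_N=o((\log N)^{-1/2})$ such that

$$\mu_0(B(f,\varepsilon_N/2))\ge1/N,\qquad q_f(\delta,\varepsilon_N/2)>\delta\qquad\text{for all }f\in\mathcal F.$$

A $\rho_g$-ball of radius $\varepsilon$ centered in $[-\delta,\delta]$ fills a proportion at least $q_g(\delta,\varepsilon)/2$ of that interval. By packing, $\mathcal F$ has an $\varepsilon_N$-net of at most $N$ functions $g$. Likewise, for each $g$, the interval has an $\varepsilon_N$-net for $\rho_g$ of at most $2/\delta$ points $t$. Choose approximating points $g=g(f)$ and $t=t(g,s)$ measurably, and write

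$$\bar f_s-\bar f=\big[(\bar f-\bar g)_s-(\bar f-\bar g)+(\bar g_s-\bar g_t)\big]+\big[\bar g_t-\bar g\big].\tag{2.2}$$

*Step 3: the first bracket.* Fix $s$ and a half $I$. The bracket is bounded by $Cb$ and has $L^2(P)$ norm $O(\varepsilon_N)$. The expected supremum of $|\nu_{w,I}|$ over these functions tends to zero. For the first two terms this is Lemma 2(b). The third ranges over at most $N$ functions, so Bernstein's inequality gives the bound $C(\varepsilon_N\sqrt{\log N}+bN^{-1/2}\log^2N)$.

By Lemma 1(iv), the supremum exceeds $x$ with probability at most

$$C\exp\big(-c_x/(\varepsilon_N^2+bN^{-1/2}\log N)\big)\le N^{-3}$$

for large $N$. By Lemma 2(a), the same event at $s=s_w$ is negligible.

*Step 4: the second bracket.* Let $\mathcal T$ consist of $0$ and all the functions $\bar g_t-\bar g$, so that $|\mathcal T|\le N^2$. Let $U$ consist of $0$ and the corresponding vectors $T_tu_g-u_g$. Its diameter is at most $2\omega(\delta)$.

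Let $\mu$ be the average of two measures: the uniform measure on $U$, and the law of $T_su_f-u_f$ when $f\sim\mu_0$ and $s$ is independent and uniform on $[-\delta,\delta]$. The distance from $T_su_f-u_f$ to $T_tu_g-u_g$ is at most $2\|f-g\|_2+\rho_g(s-t)$. Since $N^{-2}=\delta^6$,

$$\mu\big(B(T_tu_g-u_g,3\varepsilon)\big)\ge\tfrac14\,\mu_0(B(g,\varepsilon))\,\big(q_g(\delta,\varepsilon)\vee\delta\big)^6 .$$

Lemma 1(ii) and (2.1) now give

$$\mathbb E\|W_P\|_{\mathcal T}\le C\big(\omega(\delta)+\mathcal I_{\mu_0}(\omega(\delta))+J(\delta)\big)+o(1)\to0.\tag{2.3}$$

The members of $\mathcal T$ have norm at most $\omega(\delta)+C\varepsilon_N$, which is $o((\log k)^{-1/2})$ by (B). By Lemma 1(iii), Lemma 1(iv) and Ottaviani's inequality, for large $k$,

$$\mathbb P\Big(\max_{N\le n<2N}\|\sqrt n(P_n-P)\|_{\mathcal T}>x\Big)\le k^{-2}.$$

This settles the case $w=\mathbf 1$.

For $w=M$, it remains to treat $\sqrt n(P_n^*-P_n)$ on $\mathcal T$. By Bernstein's inequality, outside an event of probability $N^4\exp(-cN^{1/10})$,

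$$P_n(h-h')^2\le2P(h-h')^2+N^{-1/10}\qquad\text{for all }h,h'\in\mathcal T.$$

By the Sudakov–Fernique inequality and (2.3), the Gaussian mean $\mathbb E\|W_{P_n}\|_{\mathcal T}$ tends to zero almost surely. Lemma 1(iii) with $Q=P_n$ completes the proof. ∎

Since $J(\delta)\le\omega(\delta)\sqrt{\log(1/\delta)}$, we obtain a simple test. It requires neither continuity nor an entropy bound for the dilated class.

COROLLARY 1. *For $m=n$, the bootstrap is a.s. valid on every countable Donsker class with $PH^4<\infty$ and $\omega(\delta)^2\log(1/\delta)\to0$.*

## 3. NECESSITY OF THE THREE CONDITIONS

Each failure will come from a rare event that involves only part of the sample and the total $S_n$. The next lemma shows that the rest of the sample cannot compensate for it.

Let $|I|\le n/2$, let $\mathcal G=\sigma(Z_I,S_n)$, and put

$$E_K=\Big\{|S_n-n|\le K\sqrt n,\ \ \Big|\sum_{i\in I}(Z_i-1)\Big|\le K\sqrt n,\ \ \sum_{i\in I}Z_i^2\le Kn\Big\}.$$

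Split the complement of $I$ into halves $I'$ and $I''$. Call $M$ *balanced* if each of them contains at least $n/20$ zeros and $m/20$ ones of $M$. As before, this has probability tending to one.

LEMMA 3. *Fix $K$. On $E_K$, the following hold conditionally on $\mathcal G$, uniformly in $I$, in $f\in\mathcal F$ and in the conditioning values.*

(a) *$\sqrt m\,s_n^*=O_p(1)$. Given also a balanced value of $M$, the density of $s_n^*$ on $[-1,1]$ is at most $C_K\sqrt m$.*

(b) *$\Delta_n(f)=D_I^*(s_n^*)-\sqrt{m/n}\,D_I(s_n)+o_p(1)$.*

*Proof.* Let $\Sigma=\sum_{i\notin I}Z_i$. On $E_K$,

$$\mathbb E\Big(\sum_{i\notin I}Z_i^2\,\Big|\,\mathcal G\Big)=\frac{2\Sigma^2}{n-|I|+1}\le C_Kn.$$

Chebyshev's inequality then gives $\sqrt m\,s_n^*=O_p(1)$.

Fix a balanced $M$. The sums of the $Z_i$ over the zeros and over the ones in $I''$ are independent gamma variables. Hence, given $Z_{I\cup I'}$, the pair $(\Sigma,\sum M_iZ_i)$ has density at most $C(nm)^{-1/2}$, and $\Sigma$ has density at most $Cn^{-1/2}$. Given $Z_I$ alone, $\Sigma$ has density at least $c_Kn^{-1/2}$ at the points allowed by $E_K$.

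Dividing, we obtain two bounds given $\mathcal G$. The law of $Z_{I'}$ is at most $C_KP^{I'}$. The law of $(Z_{I'},s_n^*)$ on $\{|s_n^*|\le1\}$ is at most $C_K\sqrt m\,P^{I'}\otimes ds$. This proves (a).

For fixed $s$ and i.i.d. $Z_{I'}$, both $D_{I'}(s)$ and $D^*_{I'}(s)$ have second moment at most $2\|f_s-f\|_2^2$. The two bounds therefore give $D_{I'}(s_n)=o_p(1)$ and $D_{I'}^*(s_n^*)=o_p(1)$. The same holds for $I''$, and (b) follows from (1.3). ∎

LEMMA 4. *If the bootstrap is a.s. valid, almost every sample has the following properties. The variables $\|\Delta_n\|_{\mathcal F}$ are tight under $\mathbb P^*$. If $f^{(n)}\in\mathcal F$ and, along a subsequence, the positive or the negative part of $\Delta_n(f^{(n)})$ tends to zero in $\mathbb P^*$-probability, then so does $\Delta_n(f^{(n)})$.*

*Proof.* The two processes whose difference is $\Delta_n$ both converge in law to $G$. This gives tightness. Let $\zeta_n$ be the value at $f^{(n)}$ of the process in Lemma 1(i). Weak convergence is uniform over bounded Lipschitz functionals, so

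$$\mathbb E^*\big[\arctan(\zeta_n+\Delta_n(f^{(n)}))-\arctan\zeta_n\big]\to0.$$

The claim follows because $\zeta_n$ is tight and $\arctan$ is strictly increasing. ∎

The next lemma is stated for general $m$, for use in Section 4.

LEMMA 5. *Assume (A). Put $N=\lfloor1/\delta\rfloor$ and $L=\lceil N^{1/8}\rceil$. Suppose that, along a sequence $\delta\to0$, we have $m_N\le m_n\le2m_N$ for $N<n\le N+L$, and $\sqrt{m_N/N}\,J(\delta)$ is bounded away from zero. Then the bootstrap is not a.s. valid.*

*Proof.* For each $\delta$ choose $f$ with $J_f(\delta)\ge J(\delta)/2$. Let $I_0=\{1,\dots,\lfloor N/3\rfloor\}$ and

$$\xi_i(s)=(f_s-f)(Z_i)-P(f_s-f),\qquad V(s)=N^{-1/2}\sum_{i\in I_0}\xi_i(s).$$

Below, $n$ and $n'$ range over $(N,N+L]$. We first prove that, for some $c_1>0$,

$$\mathbb P\big(\max_n|V(s_n)|>c_1J_f(\delta)\big)\to1.\tag{3.1}$$

Given $Z_{I_0}$ and $(Z_i)_{i>N}$, the density of $S_N$ is at most $CN^{-1/2}$. It is thus enough to prove (3.1) with $S_N$ replaced by a constant, uniformly over constants within $K\sqrt N$ of $N$, for each $K$. The $s_n$ are then independent of $V$, and with probability tending to one they all satisfy $|s_n|\le N^{-1/3}$.

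In any interval of length $\delta$, a $\rho_f$-ball of radius $2\varepsilon$ has measure at most $2\delta q_f(\delta,4\varepsilon)$. Given the earlier sums, $s_{n'}$ has a decreasing density on a half-line, with maximum $S_{n'-1}$. Summing over intervals of length $\delta$, we get for $n<n'$

$$\mathbb P\big(\rho_f(s_{n'}-s_n)\le2\varepsilon\big)\le2q_f(\delta,4\varepsilon)\,\mathbb E(1+\delta S_{n'-1})\le Cq_f(\delta,4\varepsilon).\tag{3.2}$$

Put $x_n=T_{s_n}u_f-u_f$, and let $\gamma$ be the mean of $\max_n|W(x_n)|$ with the $x_n$ held fixed. By Lemma 1(ii), some measure $\mu$ on $\{x_n\}$ has $\mathcal I_\mu(\infty)\le C\gamma$. Let $\pi=L^{-1}\sum_n\delta_{x_n}$, and draw $X$ from $\pi$. Then

$$\mathbb E\,\frac{\mu(B(X,\varepsilon))}{\pi(B(X,2\varepsilon))}\le1,\qquad\mathbb E\,\pi(B(X,2\varepsilon))\le C\big(q_f(\delta,4\varepsilon)\vee\delta\big)^{1/9}.$$

The first bound follows from Fubini's theorem, because $B(X,2\varepsilon)\supset B(y,\varepsilon)$ for $y\in B(X,\varepsilon)$. The second follows from (3.2) and $1/L\le\delta^{1/9}$.

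Fix $\eta>0$. By Markov's inequality, for each $\varepsilon$, with probability at least $1-2\eta$,

$$\Big[\log\frac1{\mu(B(X,\varepsilon))}\Big]^{1/2}\ge h(\varepsilon):=\Big[\log_+\frac{\eta^2}{C(q_f(\delta,4\varepsilon)\vee\delta)^{1/9}}\Big]^{1/2}.$$

The integral of $h$ over the exceptional values of $\varepsilon$ has mean at most $2\eta\int h$. So, with probability at least $1-4\eta$,

$$C\gamma\ge\tfrac12\int h\ge\tfrac1{24}J_f(\delta)-C_\eta\,\omega(\delta).$$

Since $J_f(\delta)$ is bounded below and $\omega(\delta)\to0$, we have $\gamma\ge cJ_f(\delta)$ with probability tending to one. The variance of the Gaussian maximum is at most $\omega(N^{-1/3})^2\to0$. Hence the maximum itself obeys such a bound.

Now fix the $s_n$, and let $(\Gamma_n)$ be the centered Gaussian vector with the covariance of $(V(s_n))$. By (1.2), it can be realized as $(|I_0|/N)^{1/2}W(x_n)+o_p(1)$, uniformly in $n$. Apply Lindeberg's replacement argument to a product of $L$ smooth cutoff functions. The $\xi_i(s)$ have bounded third moments, so for $y$ bounded away from zero,

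$$\mathbb P(\max|V(s_n)|\le y)\le\mathbb P(\max|\Gamma_n|\le2y)+CL^3N^{-1/2}.$$

This proves (3.1).

Return to the original variables. Let $\tau$ be the first $n$ with $|V(s_n)|>c_1J_f(\delta)$, and let $I_n=I_0\cup\{N+1,\dots,n\}$. The event $\{\tau=n\}$ is determined by $Z_{I_n}$ and $S_n$. For large $K$, the corresponding events $E_K$ hold for all $n$ with probability close to one. Thus Lemma 3 applies at time $\tau$.

The indices $i>N$ contribute $o_p(1)$ to $D_{I_\tau}(s_\tau)$, because

$$N^{-1/2}\sum_n\sum_{N<i\le n}\mathbb E\big[H(Y_{i,n})+H(Z_i)+C\big]\le CL^2N^{-1/2}\to0.$$

For fixed $s$ and every $n$,

$$\mathbb E^*D_{I_n}^*(s)^2\le R(s):=N^{-1}\sum_{i\le N+L}\xi_i(s)^2+N^{-1}\max_{n'}\Big(\sum_{i\in I_{n'}}\xi_i(s)\Big)^2 .$$

Doob's inequality gives $\mathbb ER(s)\le C\|f_s-f\|_2^2$. Restrict to $E_K$, balanced $M$ and $|s_\tau^*|\le K'm_N^{-1/2}$, with $K'$ large. By Lemma 3(a), summed over the events $\{\tau=n\}$, the probability that $|D_{I_\tau}^*(s_\tau^*)|>x$ is then at most

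$$C_Kx^{-2}\sqrt{m_N}\int_{|s|\le K'/\sqrt{m_N}}\mathbb ER(s)\,ds\to0.$$

Consequently

$$\Delta_\tau(f)=-\tau^{-1}\sqrt{m_\tau N}\,V(s_\tau)+o_p(1).$$

The leading term depends only on the sample and is bounded away from zero. Along a subsequence, the remainder tends to zero in $\mathbb P^*$-probability almost surely. This contradicts the conclusion of Lemma 4. ∎

THEOREM 2. *Let $m=n$. Under the standing assumption, the bootstrap is a.s. valid if and only if (A), (B) and (C) hold.*

*Proof.* Sufficiency is Theorem 1. Suppose that the bootstrap is a.s. valid. Once (A) is proved, (C) follows from Lemma 5.

*Necessity of (A).* If (A) fails, then $\int_a^bH^4dz=\infty$ for some $0<a<b<\infty$. Choose $K_n\to\infty$ so slowly that the Lebesgue measures $\alpha_n$ of

$$A_n=\{z\in[a,b]:H(z)>K_n\sqrt n\}$$

satisfy $\sum n\alpha_n=\infty$. The events $B_{i,n}=\{Y_{i,n}\in A_n\}$ have probabilities of exact order $\alpha_n$.

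The vector $(Y_{i,n})_{i\le n}$ is independent of $(S_n,Z_{n+1},\dots)$, and its bivariate densities are at most one. Let $n\le n'$ and $i\ne i'$. If $i'\le n$, then $Y_{i',n'}=Y_{i',n}\bar Z_n/\bar Z_{n'}$. If $i'>n$, then $Y_{i',n'}$ is independent of $Y_{i,n}$. In both cases

$$\mathbb P(B_{i,n}\cap B_{i',n'})\le C\alpha_n\alpha_{n'}.$$

Now let $i=i'$ and $n<n'$. Given $Z_1,\dots,Z_n$, the density of $S_{n'}$ is at most one, and $B_{i,n'}$ confines $S_{n'}$ to a set of measure at most $n'Z_i\alpha_{n'}/a^2$. Hence

$$\mathbb P(B_{i,n}\cap B_{i,n'})\le Cn'\alpha_n\alpha_{n'}.$$

So the number $X$ of events $B_{i,n}$ that occur in any finite range of large $n$ satisfies

$$\mathbb EX^2\le\mathbb EX+C(\mathbb EX)^2.\tag{3.3}$$

Apply Lemma 3 with $I=\{i\}$. For large $K$, $\mathbb P(E_K\mid B_{i,n})\ge1/2$. On $B_{i,n}$, take the first $f\in\mathcal F$ with $|f(Y_{i,n})|>K_n\sqrt n$. The event $M_i=0$ has probability tending to $1/e$, and on it $D_I^*=0$. Therefore the subevent $B'_{i,n}\subset B_{i,n}$ on which

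$$\mathbb P^*\Big(\|\Delta_n\|_{\mathcal F}\ge K_n-1-n^{-1/2}\max_{j\le n}H(Z_j)\Big)\ge\tfrac16$$

has probability at least $c\,\mathbb P(B_{i,n})$. By (3.3) and the second moment inequality, infinitely many $B'_{i,n}$ occur with positive probability. Since $PH^2<\infty$, we have $n^{-1/2}\max_{j\le n}H(Z_j)\to0$ almost surely. This contradicts the tightness in Lemma 4.

*Necessity of (B).* Suppose that (A) holds and (B) fails. For a sequence $\delta\to0$, there are $f\in\mathcal F$ and $0<\sigma\le\delta$ such that $v=T_\sigma u_f-u_f$ has norm $\theta$ with $\theta^2\ge c/\log\log(1/\delta)$. Also $\theta\to0$. Let $j_\delta=\lfloor\log_4(1/\delta)\rfloor$, and consider

$$n=4^j,\qquad j_\delta/2\le j\le j_\delta.$$

We may assume that these ranges are disjoint. In them, $\sigma\le1/n$ and $\theta^{-2}\le C_0\log j$. Fix $a>0$ with $3a^2C_0\le1/2$, and put $\lambda=a/\theta^2$.

For $|t|\le n^{-1/2}$, truncate $2f_t-f_{t+\sigma}-f_{t-\sigma}$ at level $n^{1/4}$ and center it under $P$. Call the result $\phi_t$. By (1.2) and the third moment bound,

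$$\big\|\phi_t\sqrt p-T_t(T_{-\sigma}-1)v\big\|=O(n^{-1/8}),\qquad P(z\phi_t)=O(n^{-1/8}),\qquad\|\phi_t\|_2\le3\theta.\tag{3.4}$$

Let $I=\{1,\dots,n/2\}$. Define a new law $\mathbb Q$ for $(Z_I,s_n)$ as follows.

- The variables $Z_1,\dots,Z_{n/4}$ keep their law.
- The variable $t=s_n$ is independent of them and uniform on $[-n^{-1/2},n^{-1/2}]$.
- Given these, $Z_{n/4+1},\dots,Z_{n/2}$ are i.i.d. with $P$-density $1+\lambda n^{-1/2}\phi_t$.

The last density tends to one uniformly. By (3.4), $\mathbb Q(E_K)\ge0.9$ for a fixed large $K$. On $E_K$, give the remaining $Z_i$ and $M$ their original conditional law given $\mathcal G$. Lemma 3 then applies under $\mathbb Q$.

Under $\mathbb P$, the density of $s_n$ given $Z_I$ is at least $c_K\sqrt n$ on $E_K$. Thus $d\mathbb P\ge c_Ke^{-\Lambda}d\mathbb Q$ there, where

$$\Lambda=\lambda n^{-1/2}\sum_{n/4<i\le n/2}\phi_t(Z_i).$$

Under $\mathbb Q$, given $t$, this sum has mean at most $9a^2/(4\theta^2)$ and variance $O(\theta^{-2})$. So $\Lambda\le3a^2/\theta^2$ with $\mathbb Q$-probability tending to one. On that event and $E_K$,

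$$d\mathbb P\ge c_Kj^{-1/2}\,d\mathbb Q.\tag{3.5}$$

Under $\mathbb Q$, given $t$, and for fixed $s$, both $D_I(s)$ and $D_I^*(s)$ have mean $\frac\lambda4P(\phi_t(f_s-f))$ and variance at most $C\|f_s-f\|_2^2$. We may put $s=t$ in the first. By Lemma 3(a), we may put $s=s_n^*$ in the second. Lemma 3(b) and (3.4) then give, on $E_K$ and in $\mathbb Q$-probability,

$$\Delta_n(f)=\frac\lambda4\big\langle T_tv,\,T_{s_n^*}v-T_tv\big\rangle+o_p(1)=-\frac{a}{8\theta^2}\big\|T_{s_n^*-t}v-v\big\|^2+o_p(1).\tag{3.6}$$

We check that the leading term is usually not small. The average of $T_rv$ over $0\le r\le n^{-1/2}$ has norm at most $2\sigma\sqrt n\|u_f\|=o(\theta)$. Fix an integer $\ell$. By continuity, there are $r_1,\dots,r_\ell\in[0,n^{-1/2}]$ with $\|T_{r_i}v-v\|=i\theta/(2\ell)$. The translates by the $r_i$ of the set

$$\big\{|r|\le K'n^{-1/2}:\ \|T_rv-v\|<\theta/(4\ell)\big\}$$

are disjoint. Its measure is therefore at most $(2K'+1)n^{-1/2}/\ell$. Choose $K'$ and then $\ell$ large. By Lemma 3(a) and (3.6), $\mathbb Q(E_K,\ \Delta_n(f)\le-c_2)\ge0.8$ for some $c_2>0$.

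By (3.6), the positive part of $\Delta_n(f)$ tends to zero in $\mathbb Q$-probability on $E_K$. Let $\eta_j\to0$ slowly enough, and put

$$B_j=\big\{\mathbb P^*(\Delta_n(f)\le-c_2)\ge\tfrac12,\ \ \mathbb E^*(\Delta_n(f)^+\wedge1)\le\eta_j\big\}.$$

The part of $B_j$ on which (3.5) holds has $\mathbb Q$-measure at least $1/2$. The first $n/4$ observations have the same law under $\mathbb P$ and $\mathbb Q$. Hence, with probability at least $1/4$,

$$\mathbb P(B_j\mid Z_1,\dots,Z_{4^{j-1}})\ge c_Kj^{-1/2}/4.$$

For each $\delta$, with probability at least $1/8$, this holds for at least one eighth of the $j$ in its range. So the conditional probabilities have an infinite sum with positive probability. By Lévy's conditional Borel–Cantelli lemma, infinitely many $B_j$ occur with positive probability. This contradicts Lemma 4. ∎

## 4. EXAMPLES AND THE RESAMPLE SIZE

LEMMA 6. *Let $\lambda_{k+1}\ge2\lambda_k>0$ and $f(z)=\sum_{k\ge1}2^{-k}\cos\lambda_kz$. For large $k$ and $\delta=2\lambda_k^{-1/2}$,*

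$$J_f(\delta)\ge\tfrac13\,2^{-k}\sqrt{\log(1/\delta)}.$$

*Proof.* For $\lambda,\lambda'>0$, the number $P(\cos\lambda z\cos\lambda'z)$ lies between $0$ and $1/(1+(\lambda-\lambda')^2)$. It is at least $1/2$ if $\lambda=\lambda'$. For $\delta^2\le s\le\delta$, we have $\lambda_k(1-e^{-s})\ge3$, and $|\lambda_k-e^{-s}\lambda_j|\ge\lambda_k/2$ for $j\ne k$. Hence

$$\|f-f_s\|_2\ge P\big((f-f_s)\cos\lambda_kz\big)\ge2^{-k}\big(\tfrac12-\tfrac1{10}\big)-4\lambda_k^{-2}\ge2^{-k}/3.$$

So $q_f(\delta,\varepsilon)\le\delta$ for $\varepsilon<2^{-k}/3$. ∎

THEOREM 3. *Let $m=n$. For each of the following functions, the bootstrap on $\mathcal F=\{f\}$ fails for almost every sample.*

(i) *$f(z)=|z-1|^{-1/4}$, which violates only (A).*

(ii) *$f(z)=ze^{-z}\sum_{k\ge1}2^{-k}\cos(\lambda_k\log z)$ with $\lambda_k=\exp\exp4^k$, which violates only (B). This function satisfies the hypotheses of Theorems 2 and 3 of (Jammalamadaka and Qin, 1995).*

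(iii) *$f(z)=\sum_{k\ge1}2^{-k}\cos(2^{4^k}z)$, which violates only (C). Here $\omega(\delta)^2\log(1/\delta)$ is bounded.*

*Proof.* By Theorem 2 and the Hewitt–Savage law, it suffices to check the conditions.

(i) We have $Pf^4=\infty$. Splitting the integral at $|z-1|=4s$ gives $\|f_s-f\|_2^2=O(\sqrt s)$, which implies (B) and (C).

(ii) The function is bounded and continuous on $[0,\infty)$. For $|s|\le1$, the dilate $f_s$ is determined up to $O(\varepsilon)$ in the supremum norm by knowing, to within $\varepsilon$, both $s$ and the phases $\lambda_ks \bmod 2\pi$ for $k\le\log_2(1/\varepsilon)$. These dilates are thus covered by $\mathcal N(\varepsilon)=\exp O(\log^2(1/\varepsilon))$ sets of diameter $\varepsilon$. This gives the entropy hypothesis of Jammalamadaka and Qin, and boundedness gives their envelope hypothesis.

The supremum norm is invariant under dilations, so $q_f(\delta,\varepsilon)\ge1/(2\mathcal N(\varepsilon))$. The integrand of $J_f$ vanishes for $\varepsilon>\omega(\delta)$, and (C) follows.

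Integration by parts gives $P(ze^{-z}\cos(\lambda\log z+\varphi))=O(1/\lambda)$, uniformly in $\varphi$. At $s=\pi/\lambda_k$ the $k$th cosine changes sign, so

$$\|f-f_s\|_2\ge P\big((f-f_s)\cos(\lambda_k\log z)\big)=2^{-k}/4+O(1/\lambda_k).$$

Since $\log\log\lambda_k=4^k$, (B) fails.

(iii) Lemma 6 shows that (C) fails. The frequencies below $s^{-1/2}$ contribute $O(\sqrt s)$ to $\|f_s-f\|_2$. The remaining coefficients sum to $O((\log1/s)^{-1/2})$. This gives the bound on $\omega$, and hence (B). ∎

Example (ii) does not contradict the expansion in Theorem 3 of Jammalamadaka and Qin. It shows that the limit law they infer from that expansion need not hold almost surely. Example (iii) shows that convergence to zero in Corollary 1 cannot be weakened to boundedness.

THEOREM 4. *Let $m_n\le n$ be nondecreasing and tend to infinity. If $m_n=O(n/\log n)$, the bootstrap is a.s. valid on every countable, uniformly bounded Donsker class. Otherwise it fails for some single bounded continuous function.*

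*Proof.* Suppose that $m=O(n/\log n)$. Apply Lemma 2(b) with $\Gamma=(0,5\log|w|]$, whose complement contributes $o(1)$ by boundedness. Together with a finite $\eta$-net of $\mathcal F$ and $\omega(\delta)\to0$, it gives

$$\mathbb E\|\nu_{w,I}(f_s-f)\|_{\mathcal F}\to0\tag{4.1}$$

for both halves $I$, uniformly in regular $w$ and $|s|\le|w|^{-1/3}$.

Take $w=\mathbf 1$ and $x>0$. The variances tend to zero, so Lemma 1(iv) gives $\mathbb P(\|D_I(s)\|_{\mathcal F}>x\sqrt{\log n})\le n^{-3}$ for large $n$. By Lemma 2(a), $\sqrt{m/n}\,\|D(s_n)\|_{\mathcal F}\to0$ almost surely.

Let $B$ be the event that $|s_n^*|>m^{-1/3}$ or $\|D^*(s_n^*)\|_{\mathcal F}>x$. It depends only on the resampled values $Z_i$. The variables $\sqrt m\,s_n^*$ are tight, so (4.1) and Lemma 2(a), with $r=K/\sqrt m$, give $\mathbb P(B)\to0$.

To make this almost sure, we adapt the blocking argument of Hoeffding (1963), whose inequality Politis and Romano (1994) used for subsampling. Let $k=\lfloor n/m\rfloor\ge c\log n$. Draw $k$ independent resamples of indices, and cut an independent random permutation of $\{1,\dots,n\}$ into blocks of length $m$. Relabel the distinct indices of the $j$th resample, in order of appearance, by the entries of the $j$th block.

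Given the data, each relabeled resample is a bootstrap sample. Unconditionally, they are independent. By Jensen's inequality, for every $\lambda>0$,

$$\mathbb E\exp\big(\lambda k\,\mathbb P^*(B)\big)\le\big(1+e^\lambda\mathbb P(B)\big)^k\le2^k\qquad\text{for large }n.$$

With $\lambda$ large, this gives $\mathbb P(\mathbb P^*(B)>\eta)\le n^{-2}$ eventually, for any $\eta>0$. So $\mathbb P^*(B)\to0$ almost surely. Validity follows from (1.3) and Lemma 1(i).

Conversely, suppose that $m_n\log n/n$ is unbounded. The sequence $m$ doubles at most $\log_2(2n)$ times on $[n,2n]$. For large $n$, this interval therefore contains an $N$ with $m_{N+L}\le2m_N$, where $L=\lceil N^{1/8}\rceil$. Choose such integers $N_k$ with

$$N_{k+1}\ge2N_k,\qquad m_{N_k}\log N_k/N_k\ge4^k.$$

Take $f$ as in Lemma 6 with $\lambda_k=4N_k^2$. Then $\sqrt{m_{N_k}/N_k}\,J_f(1/N_k)\ge1/3$ for large $k$, and Lemma 5 applies. ∎
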